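# Tight Deterministic Oracle Complexity of Riemannian Non-convex Linear Minimax Problems under One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair principal component analysis (FPCA) is an instance of non-convex linear minimax optimization over a Riemannian manifold. For this general problem, the ARPGDA algorithm of Xu, Jiang, Pu, Liu, and So finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations, assuming only an upper bound on the curvature in the primal variable. We show that, under the same assumption, deterministic first-order algorithms can improve this dimension-free guarantee by exactly one logarithmic factor. We first give a level method that uses $\mathcal O(\varepsilon^{-3}/\log(1/\varepsilon))$ oracle calls. We then prove a matching lower bound, for an explicit dual set, on high-dimensional Euclidean spaces and, if the curvature bound is large enough, on Stiefel manifolds. For deterministic algorithms that query each primal point a bounded number of times, the lower bound is $\Omega(\varepsilon^{-3})$. Finally, we show that determinism is essential: in Euclidean space, a randomized algorithm with exact oracle answers needs only $\mathcal O(\varepsilon^{-5/2})$ calls.

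## 1. Introduction

FPCA [2] seeks a subspace that represents several groups of data well at the same time. Xu et al. [1] treat it as a special case of the problem of minimizing, over a Riemannian manifold, the maximum of a function that is linear in a dual variable. They solve this problem by the alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm and prove an $\mathcal O(\varepsilon^{-3})$ bound. In the primal variable, their theorem requires only a descent inequality. They point out that this is weaker than the Lipschitz gradient condition of the earlier Euclidean work [3]. We ask how far their bound can be improved under this weaker, one-sided assumption.

Two lines of work bear on this question. The first develops algorithms on manifolds. The framework in [4] allows a dual regularizer, and the method in [5] allows a general concave dual objective. Both have complexity $\mathcal O(\varepsilon^{-3})$.

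The second line concerns Euclidean non-convex concave problems with a jointly Lipschitz gradient. There, accelerated methods find game-stationary points with $\tilde{\mathcal O}(\varepsilon^{-5/2})$ calls [6, 7], and Pan, Zheng, and Li [8] recently proved that the deterministic complexity is $\Theta(\varepsilon^{-5/2})$. Up to a constant, their criterion implies that of [1], which suggests that ARPGDA could be accelerated by a polynomial factor. Lower bounds of order $\varepsilon^{-3}$ appear in [8, 9, 10], but they concern the gradient of the Moreau envelope and do not apply to the criterion of [1]. For the class and criterion of [1], the best lower bound we know of is $\Omega(\varepsilon^{-2})$, inherited from smooth minimization [11].

In this paper, we show that no polynomial acceleration is possible for deterministic algorithms. In the notation of Section 2, and for small $\varepsilon$, the optimal dimension-free complexity of deterministic algorithms that query each primal point at most $m$ times, $3\le m\le\infty$, is
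$$
\Theta\left(\frac{\Delta L_2^2R^2}{\varepsilon^3\,\log\min\{m,1/\varepsilon\}}\right). \tag{1}
$$
The upper bound (Theorem 1) holds for every manifold and dual set. The lower bound (Theorem 2) holds on $\mathbb R^d$, and on the Stiefel manifold when $L_1\ge2000\max\{\Delta,L_2R\}$. Thus no deterministic method with bounded $m$ improves on the order of ARPGDA, while unrestricted deterministic methods gain exactly a logarithm. On $\mathbb R^d$, randomization restores the rate $\varepsilon^{-5/2}$ (Theorem 3). Our lower bound concerns the general class of [1]. The hard instances are not quadratic and their dual set is not a simplex, so it is not a lower bound for FPCA itself.

Several of our tools come from earlier work. The algorithm combines dual smoothing [12] with a level method [13]. Its inner loop resembles the gradient-shortening procedure of [14], and the logarithmic gain comes from its schedule of levels. The lower bound uses a resisting oracle with orthogonal directions [15, 11]. Placing sharp features at the queries of a deterministic method follows the spirit of [16]. The value of having products with both a matrix and its transpose was shown for matrix games in [17]. The new difficulty here is that all sharp features must be concave for every feasible dual vector, while the algorithm sees the entire dual gradient.

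## 2. Problem Formulation and Oracle Model

Let $\mathcal M$ be a Riemannian submanifold of a Euclidean space, with retraction $\mathcal R$. Let $\mathcal Y$ be a non-empty compact convex set, with projection $\mathcal P_{\mathcal Y}$. We consider
$$
\min_{U\in\mathcal M}\ \Phi(U):=\max_{y\in\mathcal Y}f(U,y),\qquad f(U,y)=\langle F(U),y\rangle, \tag{2}
$$
where $F$ is continuously differentiable. We write $\operatorname{grad}f$ and $\nabla f$ for the Riemannian and Euclidean gradients in $U$. The following criterion and assumption are those of [1], with the initial gap given a name.

**Definition 1.** A pair $(U,y)\in\mathcal M\times\mathcal Y$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}f(U,y)\|\le\varepsilon$ and $\Phi(U)-f(U,y)\le\varepsilon$.

**Assumption 1.** For all $U\in\mathcal M$, $D\in T_U\mathcal M$, and $y,y'\in\mathcal Y$,
$$
f(\mathcal R_U(D),y)\le f(U,y)+\langle\operatorname{grad}f(U,y),D\rangle+\tfrac{L_1}{2}\|D\|^2, \tag{3}
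$$
$$
\|\operatorname{grad}f(U,y)-\operatorname{grad}f(U,y')\|\le L_2\|y-y'\|. \tag{4}
$$
Moreover, $\|y\|\le R$ on $\mathcal Y$, and the initial point satisfies $\Phi(U_1)-\inf\Phi\le\Delta$.

An algorithm knows $\mathcal M$, $\mathcal Y$, $U_1$, and the positive constants $L_1,L_2,R,\Delta$. A query $(U,y)\in\mathcal M\times\mathcal Y$ returns $\operatorname{grad}f(U,y)$ and $\nabla_yf(U,y)=F(U)$ exactly. The first query is made at $U_1$, the output must be one of the queries, and all other computation is free.

An algorithm is *deterministic* if each query is a function of the previous answers. We impose no linear-span condition. An algorithm is *$m$-visit* if at most $m$ of its queries share the same $U$, so $m=\infty$ means no restriction. ARPGDA makes two calls at each iterate. Throughout, $H_m=\sum_{l=1}^m1/l$.

## 3. Proposed Level Method

### 3.1. Proposed Algorithm

Set $\mu=\varepsilon/R^2$ and define
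$$
f_\mu(U,y)=f(U,y)-\tfrac\mu2\|y\|^2,\qquad y^*(U)=\mathcal P_{\mathcal Y}(F(U)/\mu),\qquad \Phi_\mu(U)=f_\mu(U,y^*(U)).
$$
Then $y^*(U)$ maximizes $f_\mu(U,\cdot)$ over $\mathcal Y$, and $\Phi-\varepsilon/2\le\Phi_\mu\le\Phi$. At the current point $U$, write $\delta(y)=\Phi_\mu(U)-f_\mu(U,y)\ge0$. It follows that
$$
\Phi(U)-f(U,y)\le\delta(y)+\varepsilon/2. \tag{5}
$$

The method stays at $U$ until it finds a step whose decrease pays for all calls spent there: the $l$-th trial must decrease $\Phi_\mu$ by $l\tau$. Given an integer $J\ge1$, we use
$$
\sigma=\mu/L_2^2,\qquad \tau=\sigma\varepsilon^2H_J/6 .
$$

> **Algorithm 1: Level Method for Problem (2)**
>
> **Step 1.** Set $U=U_1$.
>
> **Step 2.** Set $l=1$ and $y_1=y^*(U)$.
>
> **Step 3.** Compute $g_l=\operatorname{grad}f(U,y_l)$. If $\|g_l\|\le\varepsilon$, return $(U,y_l)$.
>
> **Step 4.** Set $W_l=3l\tau-\delta(y_l)$, $\zeta_l=W_l/\|g_l\|^2$, and $U'=\mathcal R_U(-\zeta_lg_l)$. If $\Phi_\mu(U')\le\Phi_\mu(U)-l\tau$, set $U\leftarrow U'$ and go to Step 2.
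>
> **Step 5.** Set $y_{l+1}=y_l+\frac{\sigma}{\sigma+\zeta_l}\,(y^*(U')-y_l)$ and $l\leftarrow l+1$, and go to Step 3.

Each trial costs two oracle calls, one retraction, and one projection, as does an iteration of ARPGDA.

### 3.2. Oracle Complexity

**Theorem 1.** *Suppose that Assumption 1 holds and $JH_J\le L_2^2R^2/\max\{2L_1\varepsilon,\varepsilon^2\}$. Then Algorithm 1 returns an $\varepsilon$-stationary point within*
$$
\frac{(12\Delta+6\varepsilon)L_2^2R^2}{\varepsilon^3H_J}+2J+2
$$
*oracle calls. If computed values of $F$ are stored, it is a $(J+2)$-visit algorithm.*

For small $\varepsilon$, the choice $J=\min\{m-2,\lceil\varepsilon^{-1/2}\rceil\}$ gives the upper bound in (1).

*Proof.* The condition on $J$ gives $9L_1J\tau\le\varepsilon^2$ and $3J\tau\le\varepsilon/2$. Fix $U$ and put $\chi_l=W_l/(3l\tau\|g_l\|)$. We show by induction that, if trial $l\le J$ is rejected, then
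$$
\delta(y_{l+1})<3l\tau,\qquad\text{and}\qquad \chi_{l+1}^2\ge\chi_l^2+\frac{\sigma}{6l\tau}\quad\text{unless }g_{l+1}=0. \tag{6}
$$
By the induction hypothesis and $W_1=3\tau$, we have $0<W_l\le3l\tau$ and $\chi_l\ge\chi_1$. Drop the index $l$ from $g,W,\zeta$, and let $y'=y^*(U')$, $g'=\operatorname{grad}f(U,y')$, and $b=\|y'-y_l\|$.

First, we examine the rejection. Since $\|\zeta g\|\le3l\tau/\varepsilon$, we have $L_1\|\zeta g\|^2\le l\tau$. Hence (3) gives
$$
\Phi_\mu(U)-l\tau<f_\mu(U',y')\le\Phi_\mu(U)-\delta(y')-\zeta\langle g,g'\rangle+l\tau/2 .
$$
Equivalently,
$$
V:=3l\tau-\delta(y')-\zeta\langle g,g'\rangle>3l\tau/2. \tag{7}
$$
For $l=1$, strong concavity gives $\delta(y')\ge\mu b^2/2$. Using (4) and $\zeta_1\|g_1\|^2=3\tau$, we get
$$
V\le\zeta_1\|g_1\|L_2b-\mu b^2/2\le3\tau\zeta_1/(2\sigma).
$$
Thus $\zeta_1>\sigma$. For general $l$, it follows that $\zeta_l\ge3l\tau\chi_l^2\ge3\tau\chi_1^2=\zeta_1>\sigma$.

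Second, we examine the dual update. Let $\alpha=\sigma/(\sigma+\zeta)$ and $\bar W=3l\tau-\delta(y_{l+1})$. Since $\delta$ is quadratic and the gradient is linear in $y$,
$$
\bar W=(1-\alpha)W+\alpha(3l\tau-\delta(y'))+\tfrac\mu2\alpha(1-\alpha)b^2,\qquad g_{l+1}=g+\alpha(g'-g).
$$
Expanding and using $\zeta\|g\|^2=W$, we obtain
$$
2\zeta\bar W-\zeta^2\|g_{l+1}\|^2=\frac{W^2}{\|g\|^2}+2\zeta\alpha V+\zeta\alpha\big[\mu(1-\alpha)b^2-\zeta\alpha\|g'-g\|^2\big].
$$
The bracket is nonnegative by (4), because $\mu(1-\alpha)=\zeta\alpha L_2^2$. Also $2\zeta\alpha\ge\sigma$. By (7), the right-hand side is at least $W^2/\|g\|^2+3l\tau\sigma/2$, and in particular $\bar W>0$. The left-hand side is at most $\bar W^2/\|g_{l+1}\|^2$. Dividing by $(3l\tau)^2$ and using $\bar W/l\le W_{l+1}/(l+1)$ proves (6).

Finally, we count the calls. After $J$ rejections, either $g_{J+1}=0$ or
$$
\|g_{J+1}\|^{-2}\ge\chi_{J+1}^2\ge\sigma H_J/(6\tau)=\varepsilon^{-2}.
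$$
In both cases the algorithm stops. By (5) and (6), any returned pair is $\varepsilon$-stationary. Acceptance at trial $l$ costs $2l$ calls in total and decreases $\Phi_\mu$ by at least $l\tau$. The total decrease is at most $\Delta+\varepsilon/2$. Initialization and the last point cost at most $2J+2$ further calls, which gives the stated bound. Since $\Phi_\mu$ strictly decreases, no point becomes the current point twice. Each point therefore needs at most one call for $F$ and $J+1$ calls in Step 3. ∎

## 4. A Matching Lower Bound

### 4.1. Main Result

We consider two settings:

- **(E)** $\mathcal M=\mathbb R^d$ and $\mathcal R_U(D)=U+D$.
- **(S)** $\mathcal M=\{U\in\mathbb R^{d\times r}:U^TU=I_r\}$ for a fixed $r\ge1$, with the Euclidean metric and the polar retraction, and $L_1\ge2000\max\{\Delta,L_2R\}$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix $L_1,L_2,R,\Delta>0$ in setting (E) or (S). For all sufficiently small $\varepsilon$ and all $2\le m\le\infty$, there exist a dimension $d$ and a compact convex set $\mathcal Y$ such that, for every $U_1$ and every deterministic $m$-visit algorithm, there is a $C^\infty$ instance of (2) satisfying Assumption 1 on which none of the first*
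$$
\frac{c\,\Delta L_2^2R^2}{\varepsilon^3\log\min\{m,1/\varepsilon\}}
$$
*queries is $\varepsilon$-stationary.*

The construction places each newly queried point on a concave kink, whose slope is of order $\varepsilon$ in a new direction. A chain of dual coordinates blocks descent along that direction, and each repeated query at the point uncovers one more link. Blocking at link $l$ uses an amount of order $\varepsilon^2lH_m$ of the squared dual radius. Descent can therefore be blocked for a phase of about $1/(\varepsilon^2H_m)$ queries. We concatenate about $\Delta/\varepsilon$ phases.

Because (3) is one-sided, the kinks can be smoothed afterwards without changing any answer.

**Lemma 1.** *Let $\phi$ be a finite concave function on a Euclidean space, with supergradients $g^p$ at finitely many distinct points $U^p$. For every $\eta>0$, there is a $C^\infty$ function $\tilde\phi$ with $\tilde\phi(U^p)=\phi(U^p)$ and $\nabla\tilde\phi(U^p)=g^p$ such that, everywhere,*
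$$
\tilde\phi\ge\phi-\eta,\qquad\nabla^2\tilde\phi\preceq\eta I,\qquad\operatorname{dist}(\nabla\tilde\phi,\operatorname{conv}\{g^p\})\le\eta .
$$

*Proof.* Let
$$
\psi_p(U)=\phi(U^p)+\langle g^p,U-U^p\rangle+\eta\big(\sqrt{1+\|U-U^p\|^2}-1\big).
$$
Then $\psi_p\ge\phi$, with equality only at $U^p$. Choose $0<\eta'\le\eta$ such that $2\eta'<\psi_{p'}(U^p)-\psi_p(U^p)$ whenever $p'\ne p$. Let $X_p$ be independent random variables with an even $C^\infty$ density supported in $[-\eta',\eta']$. The function $S(\alpha)=\mathbb E\min_p(\alpha_p+X_p)$ is $C^\infty$ and concave, and its gradient is a probability vector. Hence $\tilde\phi=S((\psi_p)_p)$ satisfies the three inequalities. It equals $\psi_p$ near $U^p$. ∎

### 4.2. Construction of the Hard Instance

**Parameters.** Rescaling $y$, and multiplying $f,L_1,\Delta,\varepsilon$ by a common factor, we may assume $L_2=5$ and $R=2$. Let $\bar m=\min\{m,\lceil\varepsilon^{-4}\rceil\}$ and set
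$$
\ell=\frac{L_1}3,\quad\gamma=12\varepsilon,\quad\omega=\sqrt{\frac\gamma\ell},\quad\theta=\frac\gamma\omega=\ell\omega,\quad K=\Big\lfloor\frac{\Delta}{3\gamma}\Big\rfloor,\quad N=\Big\lfloor\frac1{4\gamma^2H_{\bar m}}\Big\rfloor,\quad T=KN .
$$
For small $\varepsilon$, the number $T$ has the order claimed in Theorem 2, and
$$
T\le\varepsilon^{-4},\qquad\gamma\le\omega,\qquad12\varepsilon\le\theta\le\tfrac14,\qquad2\varepsilon\sqrt K\le\tfrac14. \tag{8}
$$
We may assume that the algorithm makes $T$ queries, padding with new points if necessary. Each point then occurs at most $\bar m$ times. Split $\{1,\dots,T\}$ into consecutive *phases* $I_1,\dots,I_K$ of length $N$, and let $k(s)$ be the index of the phase containing $s$.

Let $\eta>0$ be sufficiently small in terms of these parameters. We write $o(1)$ for quantities bounded by $C_T\eta$, where $C_T$ depends only on $T$. Put $n=T+\lceil T/\eta^2\rceil$ and $d=2T+K+r$, with $r=1$ in setting (E). Let $x$ denote the first column of $U$. We identify a vector in $\mathbb R^d$ with the $d\times r$ matrix that has this first column and zeros elsewhere.

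**The dual set.** Let $\mathcal Y$ consist of all $y=(\lambda,t,w)\in\mathbb R^{K+1}\times\mathbb R^T\times(\mathbb R^n)^T$ such that
$$
\lambda\ge0,\quad\sum_{i=1}^{K+1}\lambda_i=1,\qquad\|(t_s)_{s\in I_k}\|\le\lambda_k\ \ (k\le K),\qquad w_s\ge0,\ \ \|w_s\|\le t_s\ \ (s\le T).
$$
Then $\|y\|\le\sqrt3<R$ on $\mathcal Y$. Terms that do not depend on $y$ are understood to be multiplied by $\sum_i\lambda_i$, so all formulas below are linear in $y$.

**Choices made during the run.** On receiving the $q$-th query $(U^q,y^q)$, we do the following.

1. Choose a unit vector $a_q\in\mathbb R^d$ orthogonal to $x^1,\dots,x^q$ and to all previously chosen vectors $a_j,b_i$. If $q=iN$, choose a further unit vector $b_i$ in the same way.
2. Let $s\le q$ be the first time at which $U^q$ was queried. Call $s$ a *root*, and put $q$ in the *block* $B_s$. If $q$ is the $l$-th element of $B_s$, set $c_q=(lH_{\bar m})^{-1/2}$.
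3. Let $P_q$ be the orthogonal projector onto $\operatorname{span}\{y^1,\dots,y^q\}$. Choose a previously unused coordinate of $w_s$ whose unit vector $e_q$ satisfies $\|P_qe_q\|\le\eta$. It exists because $\operatorname{tr}P_q\le T$ and at least $T/\eta^2$ coordinates are unused.

Define
$$
z_j=\langle a_j,x\rangle,\qquad v_i=\langle b_i,x\rangle,\qquad\pi_j=\langle e_j,y\rangle,\qquad\hat\pi_j=\langle e_j-P_je_j,y\rangle.
$$
Let $j^+$ be the successor of $j$ in its block. If there is none, set $a_{j^+}=0$ and $z_{j^+}=0$. By construction, $\sum_{j\in B_s}c_j^2\le1$ and
$$
z_j(x^p)=0\ \ (j\ge p),\qquad v_i(x^p)=0\ \ (i\ge k(p)),\qquad\hat\pi_j(y^q)=0\ \ (j\ge q). \tag{9}
$$
We next define the instance in terms of a complete run. We then check that each answer is already determined when it has to be given.

**The function before smoothing.** For a root $s$ and $j\in B_s$, let $G_j=\min\{z_j,\ c_jz_s-(z_{j^+})_+\}$, where $(u)_+=\max\{u,0\}$. Define
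$$
\varphi_s=-\gamma\lambda_{k(s)}(z_s)_++\Big(t_s-\sum_{j\in B_s}c_j\pi_j\Big)\min\{z_s,0\}+\sum_{j\in B_s}\pi_jG_j .
$$
Let $h(u)=\sqrt{1+u^2}-|u|$, which is positive and decreasing in $|u|$, with $h(0)=1$. Set
$$
f^0=\sum_{s\text{ root}}\varphi_s+\sum_{i=1}^K\Big[\gamma(2-\lambda_{i+1})h(v_i/\omega)-\lambda_i|v_i|\Big]+2T^2\eta\sum_{j=1}^Th(z_j). \tag{10}
$$
Apart from the smooth square roots, $f^0$ is a weighted sum of the concave, positively homogeneous functions
$$
-(z_s)_+,\qquad\min\{z_s,0\},\qquad G_j,\qquad-|v_i|,\qquad-|z_j|,
$$
which we call *atoms*. All weights are linear in $y$ and nonnegative on $\mathcal Y$. For the second atom, this follows from $\sum_{j\in B_s}c_j\pi_j\le\|w_s\|\le t_s$.

**Supergradients.** At $U^p$, where $p$ is a root, we make the following selections. Here $j\in B_s$.

| Atom | Case $s=p$ | Case $s\ne p$ |
|---|---|---|
| $-(z_s)_+$ | $-a_p$ | $-\mathbf 1_{\{z_s>0\}}a_s$ |
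| $\min\{z_s,0\}$ | $0$ | $\mathbf 1_{\{z_s<0\}}a_s$ |
| $G_j$ | $c_ja_p-a_{j^+}$ | $a_j$ if $G_j=z_j$; otherwise $c_ja_s-\mathbf 1_{\{z_{j^+}>0\}}a_{j^+}$ |

The selections for $s=p$ are valid because all $z_j$ with $j\in B_p$ vanish at $U^p$. For $-|v_i|$, select $0$ if $i\ge k(p)$. If $i<k(p)$, select $-\operatorname{sgn}(v_i)b_i$, with the convention $\operatorname{sgn}(0)=1$.

With these selections, the first two sums in (10) contribute $A^p(y)+\sum_j\pi_j\Gamma_j^p$ to the gradient. Here $A^p$ collects the terms in $\lambda$ and $t$, and $\Gamma_j^p$ is the selection for $G_j$ minus $c_j$ times that for $\min\{z_s,0\}$. For $j\ge p$, (9) gives
$$
\Gamma_j^p=c_ja_p-a_{j^+}\quad(j\in B_p),\qquad\Gamma_j^p=\mathbf 1_{\{z_s\ge0\}}a_j\quad(j\in B_s,\ s\ne p). \tag{11}
$$
These terms could reveal future directions. The last sum in (10) allows us to replace their coefficients $\pi_j$ by $\hat\pi_j$, as follows.

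The required correction is $E^p(y)=\sum_{j\ge p}(\hat\pi_j-\pi_j)\Gamma_j^p$. By (11), it has the form $\sum_{j\ge p}E_j^p(y)a_j$, where $E^p_j$ is linear and $|E_j^p|\le2T\eta$ on $\mathcal Y$. For each root $p$ and each $j\ge p$, split off two copies of the atom $-|z_j|$, with the nonnegative weights $T\eta\pm E_j^p(y)/2$. The available weight $2T^2\eta$ suffices for all roots. At $U^p$, select the supergradients $\pm a_j$ for these two copies, so that together they contribute $E_j^p(y)a_j$. In all other cases, select the gradient of $-|z_j|$ if $z_j\neq0$, and $0$ if $z_j=0$.

**The final instance.** Apply Lemma 1 in $\mathbb R^{d\times r}$ to every atom, including each copy, and keep the weights unchanged. This gives a $C^\infty$ function $f$ that is linear in $y$. At every root $p$, we have $f(U^p,\cdot)=f^0(U^p,\cdot)$ and
$$
\nabla f(U^p,y)=g^p(y)+u^p,\qquad g^p(y)=A^p(y)+\sum_{j<p}\pi_j\Gamma_j^p+\sum_{j\ge p}\hat\pi_j\Gamma_j^p, \tag{12}
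$$
where $u^p=2T^2\eta\sum_{j<p,\,z_j\ne0}h'(z_j)a_j=o(1)$.

### 4.3. Proof of Theorem 2

The theorem follows from the next three lemmas.

**Lemma 2.** *The answer of $f$ to the $q$-th query depends only on the queries and choices made up to time $q$.*

*Proof.* Let $q\in B_p$. By (9), at $U^p$ we have $G_j=c_j\min\{z_s,0\}$ for all $j\in B_s$ with $j\ge p$. Hence these $\pi_j$ cancel in $\varphi_s$, and $\varphi_s=0$ for $s\ge p$. For $j<p$, both $G_j$ and $\Gamma_j^p$ involve $j^+$ only if $z_{j^+}>0$, which forces $j^+<p$. Therefore $F(U^p)$, $A^p$, $u^p$, and the first sum in (12) are determined at time $p$.

In the last sum of (12), the terms with $j\ge q$ vanish at $y^q$ by (9). For $p\le j<q$, formula (11) involves only vectors chosen by time $q$, because $j\in B_p$ implies $j^+\le q$. ∎

We can thus generate the run one query at a time. The deterministic algorithm reproduces this run when applied to the fixed function $f$.

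**Lemma 3.** *The function $f$ satisfies Assumption 1.*

*Proof.* First, we verify (4). Let $(\lambda,t,w)$ now denote the difference $y-y'$ of two points of $\mathcal Y$. Up to $o(1)$, the gradient of a smoothed atom is a convex combination of its selected supergradients. We bound the contributions to $\nabla f(U,y)-\nabla f(U,y')$ using orthonormality and $\sum_{j\in B_s}c_j^2\le1$.

- The atoms $-(z_s)_+$ contribute at most $\gamma\sqrt N\|\lambda\|\le\|\lambda\|/2$.
- The atoms $\min\{z_s,0\}$ contribute at most $\|t\|+\|w\|$.
- The atoms $G_j$ contribute at most $3\|w\|$, that is, $\|w\|$ for each of the three directions $a_j$, $c_ja_s$, and $a_{j^+}$.
- The second sum in (10) contributes at most $(1+2\theta)\|\lambda\|\le3\|\lambda\|/2$.

The remaining contributions are $o(1)\|y-y'\|$. The total is at most $(\sqrt{21}+o(1))\|y-y'\|\le5\|y-y'\|$. Projection onto a tangent space preserves this bound.

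Second, we verify (3). The weights are nonnegative, so Lemma 1 gives
$$
\nabla^2f(U,y)\preceq(2\gamma/\omega^2+o(1))I=(2\ell+o(1))I\qquad(y\in\mathcal Y).
$$
This settles setting (E). For setting (S), let $y^\circ\in\mathcal Y$ be the point with $\lambda_{K+1}=1$. We have $\|\nabla f(U,y^\circ)\|\le4\theta\sqrt K+o(1)$ and $\|y-y^\circ\|\le2$. Since $\theta\sqrt K\le\ell/\sqrt{2000}$ and $3\ell\ge20000$,
$$
\|\nabla f(U,y)\|\le4\theta\sqrt K+10+o(1)\le\ell/10. \tag{13}
$$
The polar retraction satisfies $\|\mathcal R_U(D)-U\|\le\|D\|$ and $\|\mathcal R_U(D)-U-D\|\le\|D\|^2/2$; see [1, Section 3.1]. Hence (3) holds with the constant $2\ell+\ell/10+o(1)\le L_1$.

Finally, all $z_j$ and $v_i$ vanish at $U_1$, so $\Phi(U_1)\le2\gamma K+o(1)$. For every $U$, we have $\Phi(U)\ge f(U,y^\circ)\ge f^0(U,y^\circ)-o(1)\ge-o(1)$. The initial gap is thus at most $2\Delta/3+o(1)\le\Delta$. ∎

**Lemma 4.** *None of the $T$ queries is $\varepsilon$-stationary.*

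*Proof.* Let $q\in B_p$ and $k=k(p)$, and write $(U,y)=(U^q,y^q)$. Suppose that $\|\operatorname{grad}f(U,y)\|\le\varepsilon$. We show that $\Phi(U)-f(U,y)>\varepsilon$.

Put $\rho=0$ in setting (E) and $\rho=\langle\nabla f(U,y),x\rangle$ in setting (S). By (13), $|\rho|\le\ell/10$. In setting (S), any $u\perp x$ is the first column of the tangent vector $(ux^T-xu^T)U$, whose norm is at most $\sqrt2\|u\|$. Therefore, in both settings,
$$
\xi:=g^p(y)-\rho x\qquad\text{satisfies}\qquad\|\xi\|\le\sqrt2\,\varepsilon+o(1)\le2\varepsilon. \tag{14}
$$

*Step 1: the current phase has small weight.* The vector $a=a_p+\sum_{j\in B_p}c_ja_{j^+}$ is orthogonal to $x$ and has norm at most $\sqrt2$. It is orthogonal to every $\Gamma_j^p$, except when $j$ is the last element of $B_p$. For that element, $j\ge q$ and so $\hat\pi_j=0$. Thus $\langle\xi,a\rangle=\langle A^p(y),a\rangle=-\gamma\lambda_k$, which gives
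$$
\lambda_k\le2\sqrt2\,\varepsilon/\gamma<1/4. \tag{15}
$$

*Step 2: the current phase blocks descent.* We construct $\bar y\in\mathcal Y$ with $\bar\lambda_k=1$ and $\sum_s\varphi_s(x,\bar y)\ge0$.

Consider a root $s\in I_k$ with $z_s>0$, so that $s<p$. Let $j$ be the first element of $B_s$ with $z_{j^+}<c_jz_s/2$. Such an element exists and satisfies $j<p$, since the last element of $B_s$ below $p$ has $z_{j^+}=0$. The numbers $c_j$ are at most $1$ and decrease along the block, so the minimality of $j$ gives $z_j\ge c_jz_s/2$. Hence $G_j\ge c_jz_s/2$.

Set both $\bar t_s$ and the coordinate $\pi_j(\bar y)$ equal to $2\gamma/c_j$. Do this for every such root, and set all other entries of $\bar t$ and $\bar w$ to zero. Then $\varphi_s(x,\bar y)\ge0$ for every root $s$. All elements of $B_s$ up to $j$ lie in $I_k$, so
$$
\sum_s\bar t_s^{\,2}\le4\gamma^2H_{\bar m}\sum_s|B_s\cap I_k|\le4\gamma^2H_{\bar m}N\le1 .
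$$
Thus $\bar y\in\mathcal Y$.

*Step 3: the other phases have lower offsets.* For $i<k$, differentiation of (10) with the selected supergradient gives
$$
-\operatorname{sgn}(v_i)\langle\xi,b_i\rangle=\lambda_i+\theta(2-\lambda_{i+1})\Big(1-\frac{|v_i|}{\sqrt{\omega^2+v_i^2}}\Big)+\rho|v_i|. \tag{16}
$$
If $|v_i|\le\omega$, the right-hand side is at least $\theta(1-1/\sqrt2-1/10)>2\varepsilon$ by (8). This contradicts (14). Hence $|v_i|>\omega\ge\gamma$ for all $i<k$.

Up to a term independent of $y'\in\mathcal Y$, we can write
$$
f(U,y')=\sum_s\varphi_s(x,y')+\sum_{i=1}^{K+1}\beta_i\lambda_i',\qquad\beta_i=-|v_i|-\gamma h(v_{i-1}/\omega).
$$
Here $v_{K+1}=0$, and the $h$-term is omitted for $i=1$. Since $h(1)<1/2$ and $v_i=0$ for $i\ge k$,
$$
\beta_k\ge-\gamma/2,\qquad\beta_i\le-\gamma\quad(i\ne k). \tag{17}
$$

*Step 4: the dual gap is large.* Suppose first that $\rho\ge0$. Then (16) gives $\lambda_i\le|\langle\xi,b_i\rangle|$ for $i<k$, so $\sum_{i<k}\lambda_i\le2\varepsilon\sqrt K\le1/4$. With (15), this yields $\nu:=\sum_{i>k}\lambda_i\ge1/2$.

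Form $y'$ from $y$ by setting to zero all coordinates of the phases $i>k$, including $\lambda_{K+1}$, and then adding $\nu\bar y$. The constraints of each phase define a convex cone, so $y'\in\mathcal Y$. The functions $\varphi_s$ of later phases vanish at $x$. By Step 2 and (17),
$$
f(U,y')-f(U,y)\ge\nu\gamma/2\ge3\varepsilon .
$$

Suppose instead that $\rho<0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{a_1,\dots,a_T\}$. A supergradient $g$ of a positively homogeneous concave function $\phi$ at $x$ satisfies $\langle g,x\rangle=\phi(x)$. Moreover, $E^p(y)\perp x$. Hence
$$
\sum_s\varphi_s(x,y)=\langle\Pi g^p(y),x\rangle=\langle\Pi\xi,x\rangle+\rho\|\Pi x\|^2\le2\varepsilon ,
$$
where we used that $\|x\|=1$ in setting (S). By Step 2, (15), and (17),
$$
f(U,\bar y)-f(U,y)\ge(1-\lambda_k)\gamma/2-2\varepsilon\ge5\varepsilon/2 .
$$
In both cases the dual gap exceeds $\varepsilon$. This proves the lemma and Theorem 2. ∎

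## 5. Randomized Algorithms

Theorem 2 cannot be extended to randomized algorithms. We show this with the smoothed, accelerated prox-linear scheme of Drusvyatskiy and Paquette [18]. That scheme needs products with the Jacobian of $F$, which the oracle does not supply. At a random point, however, (3) is enough to make finite differences accurate.

**Theorem 3.** *Suppose that Assumption 1 holds in setting (E), and let $\beta\in(0,1)$. For $\varepsilon$ sufficiently small in terms of $L_1,L_2,R,\Delta$, there is a randomized algorithm that returns an $\varepsilon$-stationary point with probability at least $1-\beta$ within $\mathcal O(\Delta\sqrt{L_1}\,L_2R\,\varepsilon^{-5/2})$ oracle calls. The hidden constant is universal.*

The finite-difference step depends on $d$, $\mathcal Y$, and $\beta$, so the result uses the exactness of the oracle.

*Proof.* Call a quantity *known* if it can be computed from $d$, $\mathcal Y$, and the parameters. Let $x$ satisfy $\Phi(x)\le\inf\Phi+2\Delta$.

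First, we bound the gradients. If $\|\nabla f(z,y)\|=2L_2R+a$ with $a>0$, then by (3) and (4), a step of length $a/L_1$ along $-\nabla f(z,y)$ decreases $\Phi$ by at least $a^2/(2L_1)$. Thus
$$
\|\nabla f(z,y)\|\le2L_2R+\sqrt{2L_1(\Phi(z)-\inf\Phi)} .
$$
Applying this at $x$, then (3), and then this bound again gives a known gradient bound on any ball of known radius around $x$.

Second, we linearize at a random point. Let $x'$ be uniform in $x+[-\rho,\rho]^d$, with $0<\rho\le1$. We claim that, for any $\eta,\beta'>0$, there is a known $t>0$ such that, with probability at least $1-\beta'$,
$$
|f(x'+tv,y)-f(x',y)-t\langle\nabla f(x',y),v\rangle|\le\eta t\qquad\text{for all }y\in\mathcal Y,\ \|v\|\le1. \tag{18}
$$
Fix $y\in\mathcal Y$. By (3), the function $\psi=\frac{L_1}2\|\cdot-x\|^2-f(\cdot,y)$ is convex. Its linearization error at $x'$ is therefore convex and nonnegative. The ball of radius $t$ lies in the convex hull of the points $\pm se_i$, where $s=t\sqrt d\le1$ and the $e_i$ are the standard basis vectors. So the error on this ball is at most
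$$
\sum_{i=1}^d\big[\psi(x'+se_i)+\psi(x'-se_i)-2\psi(x')\big].
$$
When the $i$-th term is integrated in $x_i'$, only two boundary integrals of length $s$ remain. Their integrands are bounded by $Cs$, where $C$ is a known local Lipschitz constant of $\psi$. Each term thus has expectation at most $Cs^2/\rho$. Consequently, the supremum over $v$ of the left-hand side of (18) has expectation at most $(Cd^2/\rho+L_1/2)t^2$. Apply this estimate to a basis of $\operatorname{span}\mathcal Y$ contained in $\mathcal Y$. Points of $\mathcal Y$ have bounded coefficients in this basis, so Markov's inequality proves the claim.

Third, we minimize a convex model. Assume (18), write $g(y)=\nabla f(x',y)$, and use $\mu$, $f_\mu$, and $\delta$ from Section 3 at the point $x'$. Define
$$
Q(v)=\max_{y\in\mathcal Y}\{f_\mu(x',y)+\langle g(y),v\rangle\}+\tfrac{L_1}2\|v\|^2 ,
$$
and let $y(v)$ be the maximizer. Then $Q(0)=\Phi_\mu(x')$ and $\Phi_\mu(x'+v)\le Q(v)$. The function $Q$ is $L_1$-strongly convex. By (4), its gradient $g(y(v))+L_1v$ is $\kappa L_1$-Lipschitz, where $\kappa=1+L_2^2/(\mu L_1)$.

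To approximate this gradient, let $z=\|v\|\,[F(x'+tv/\|v\|)-F(x')]/t$, with $z=0$ if $v=0$, and let $\tilde y=\mathcal P_{\mathcal Y}((F(x')+z)/\mu)$. The optimality conditions for $\tilde y$ and $y(v)$, together with (18), give
$$
\mu\|\tilde y-y(v)\|^2\le2\eta\|v\|,\qquad\delta(\tilde y)\le\delta(y(v))+\big(L_2\|\tilde y-y(v)\|+2\eta\big)\|v\|. \tag{19}
$$
Thus two calls evaluate $\nabla Q(v)$ with an error that tends to zero with $\eta$.

Let $\Lambda=Q(0)-\min Q$, and let $v^*$ minimize $Q$. By [19, Theorem 4.4], $k$ exact accelerated gradient steps from $0$ give
$$
Q(v_k)-\min Q\le2\kappa L_1\|v^*\|^2/k^2\le4\kappa\Lambda/k^2. \tag{20}
$$
For a known number of steps, the iterates have known bounds and each step is a Lipschitz map. Hence a known, sufficiently small $\eta$ makes (20) hold for the inexact iteration, up to any prescribed additive error.

Finally, we describe the algorithm. In each round, draw $x'$ with $\rho$ so small that $\Phi_\mu(x')\le\Phi_\mu(x)+\varepsilon^2/(64L_1)$. Run $k=\lceil4\sqrt\kappa\rceil$ steps, with additive error at most $\varepsilon^2/(16L_1)$. If
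$$
\Phi_\mu(x'+v_k)\le\Phi_\mu(x')-\varepsilon^2/(32L_1),
$$
set $x\leftarrow x'+v_k$ and start a new round. Each such round decreases $\Phi_\mu$ by at least $\varepsilon^2/(64L_1)$. So there are $\mathcal O(L_1\Delta/\varepsilon^2)$ rounds, and $\Phi(x)\le\inf\Phi+2\Delta$ throughout. Choose $\beta'$ so that (18) holds in all rounds with probability at least $1-\beta$.

If the test fails, (20) implies $\Lambda<\varepsilon^2/(8L_1)$. In that case, rerun the method at $x'$ with $k=\lceil2\kappa\rceil$ and return $(x',\tilde y)$, where $\tilde y$ is computed at $v_k$. For $y=y(v_k)$, completing the square gives
$$
\delta(y)+\frac{\|g(y)\|^2}{2L_1}=Q(0)-Q(v_k)+\frac{\|\nabla Q(v_k)\|^2}{2L_1}\le\Lambda+\kappa\,(Q(v_k)-\min Q).
$$
By (20), the right-hand side is at most $2\Lambda$ plus an arbitrarily small error, and hence at most $\varepsilon^2/(3L_1)$. For $\varepsilon\le L_1$ and small $\eta$, (4), (5), and (19) show that $(x',\tilde y)$ is $\varepsilon$-stationary. The total number of calls is $\mathcal O(\sqrt\kappa\,L_1\Delta/\varepsilon^2+\kappa)$, which has the claimed order. ∎

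## 6. Conclusion

Under the assumption used to analyze ARPGDA, the dimension-free deterministic oracle complexity of non-convex linear minimax optimization is $\Theta(\varepsilon^{-3}/\log(1/\varepsilon))$. It is $\Theta(\varepsilon^{-3})$ when each primal point is queried a bounded number of times. In Euclidean space, a jointly Lipschitz gradient [8] or randomization (Theorem 3) lowers the complexity to $\mathcal O(\varepsilon^{-5/2})$. We have not determined the optimal randomized complexity under Assumption 1, or the deterministic complexity under Assumption 1 when the dual set is a simplex.
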